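# On Dualities for Nonclosed Convex Sets and Functions

Claude

*Autonomous unpublished manuscript*

A duality is an order-reversing bijection whose inverse also reverses order. We determine all dualities between families of convex sets containing the origin, in real vector spaces of dimension at least two, when both families include the polytopes containing the origin and are invariant under homotheties. No topology or pairing is assumed. Every such duality is either the ordinary polarity or Fenchel's strict polarity with respect to a partially defined bilinear form. Thus, in $\mathbb{R}^n$, the closed and the evenly convex sets give the only such families that are closed under intersections and admit a duality. In $\mathbb{R}^n$ we also classify the dualities without assuming invariance. For invariant classes of convex functions that include the finitely generated ones, the only duality is Fenchel conjugation, up to scaling and affine terms. This excludes the evenly convex functions. We also classify the dualities for the quasiconvex functions whose sublevel sets lie in an intersection-closed family of the above kind.

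*Keywords:* Evenly convex set, evenly convex function, polarity, conjugation, order-reversing bijection

*2020 Mathematics Subject Classification:* 52A01, 52A41, 26B25, 46A20

## Introduction

The ordinary polar does not distinguish a convex set from its closure. Fenchel [7] replaced the inequality $\langle x,y\rangle\le 1$ by a strict one and obtained a polarity for the evenly convex sets, the intersections of open halfspaces (see also [10]). These sets led to the evenly quasiconvex functions [11, 13] and, later, to the evenly convex functions of Rodríguez and Vicente-Pérez [15], which retain much of the calculus of lower semicontinuous (lsc) convex functions. A conjugation scheme for them was given in [12], but it is not symmetric: the conjugate of a function on $X$ is defined on $X^*\times X^*\times\mathbb{R}$.

Two questions underlie this theory. Is Fenchel's extension of polarity one among many? And can the evenly convex functions, or some other class of nonclosed convex functions, have a symmetric conjugation? We answer both for classes that contain the finitely generated sets or functions and are invariant under homotheties. For sets, in dimension at least two, Fenchel's construction is the only alternative to the ordinary polar (Theorem 2.4). For convex functions there is no alternative to Fenchel conjugation (Theorem 4.1).

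The closest earlier results describe the dualities of a prescribed class of closed objects. Böröczky and Schneider [5] treated convex bodies with the origin in their interior. Artstein-Avidan and Milman [2] and Slomka [16] treated closed convex sets containing the origin. The Legendre transform was characterized in [3], with extensions to Banach spaces in [6, 8]. Here the class itself is unknown, and so is the pairing. To our knowledge, this problem has not been solved before. We borrow from [3] the idea of studying the elements below which the order is total. Recovering a bilinear form from a duality is classical for lattices of subspaces [9].

Notation and examples are collected in Section 1. Section 2 proves the classification for sets. Section 3 removes the invariance assumption in $\mathbb{R}^n$, where further polarities then appear, and describes all of them. Section 4 deals with convex and quasiconvex functions.

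## 1. Preliminaries: Dualities and partial pairings

Throughout, $X$ and $Y$ are real vector spaces, with no topology unless one is specified. We write $\overline{\mathbb{R}}=\mathbb{R}\cup\{\pm\infty\}$, and use $\operatorname{conv}$ and $O^+$ for the convex hull and the recession cone. The sublevel set $\{x\mid f(x)\le r\}$ is denoted by $L(f,r)$. A *homothety* is a map $v\mapsto\lambda v+a$ with $\lambda>0$, so translations are included. If $h$ is a nonconstant affine function on an affine subspace $A$, we call $\{v\in A\mid h(v)\le0\}$ a *weak halfspace* of $A$ and $\{v\in A\mid h(v)<0\}$ a *strict halfspace* of $A$.

A *duality* between two ordered sets is a bijection $T$ such that $a\le b$ if and only if $Tb\le Ta$. Sets are ordered by inclusion and functions pointwise.

We shall work with a space $V$ in one of two settings.

* **(S)** $V=X$ and $\sigma_tv=e^tv$. The *based sets* are the convex sets containing $0$.
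* **(F)** $V=X\times\mathbb{R}$ and $\sigma_t(x,r)=(x,r-t)$. The *based sets* are the epigraphs of the convex functions $X\to\overline{\mathbb{R}}$.

In both settings, $\sigma_t$ is a homothety that preserves based sets, and $C\subset\sigma_tC$ if $C$ is based and $t\ge0$. We call every point *ordinary*, except the origin in (S). The *orbit* of $v$ is $\{\sigma_tv\mid t\in\mathbb{R}\}$.

The smallest based set containing $v_1,\dots,v_k$ is denoted by $P(v_1,\dots,v_k)$ and is called *finitely generated*. It equals $\operatorname{conv}\{0,v_1,\dots,v_k\}$ in (S) and $\operatorname{conv}\{v_1,\dots,v_k\}+\{0\}\times[0,+\infty[$ in (F). We allow $k=0$, which gives $\{0\}$ and $\emptyset$, respectively. A family of based sets is

* *admissible* if it contains all finitely generated sets;
* *invariant* if it contains every based homothetic image of each of its members;
* *complete* if it contains $V$ and is closed under arbitrary intersections.

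We apply the same terms to classes of convex functions through their epigraphs. In a Hausdorff locally convex space, the closed based sets, the evenly convex based sets and all based sets form families with the three properties.

Let $T:\mathcal C\to\mathcal D$ be a duality between admissible families in $V$ and $W$, where $W$ is built from $Y$ in the same setting as $V$. We put
$$R_v:=T(P(v)),\qquad R^w:=T^{-1}(P(w)),\qquad R:=\{(v,w)\mid w\in R_v\}.$$
The next lemma is the usual representation of a duality by a relation (compare [4]).

**Lemma 1.1.** *The following statements hold:*

(i) *$w\in R_v$ if and only if $v\in R^w$. Moreover, $TC=\bigcap_{v\in C}R_v$ and $C=\bigcap_{w\in TC}R^w$ for all $C\in\mathcal C$.*

(ii) *If $C\in\mathcal C$ and $v\notin C$, there exists $w$ such that $C\subset R^w$ and $v\notin R^w$.*

(iii) *$w\in P(w_1,\dots,w_k)$ if and only if $\bigcap_iR^{w_i}\subset R^w$.*

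**Proof.** We have $w\in TC\iff P(w)\subset TC\iff C\subset R^w$. This and the corresponding statement for $T^{-1}$ give (i), and hence (ii). Since each $R_v$ is based, $T^{-1}(P(w_1,\dots,w_k))=\bigcap_iR^{w_i}$, which gives (iii). □

We call $p:X\times Y\to\mathbb{R}\cup\{+\infty\}$ a *partial pairing* if the following conditions hold, together with those obtained by exchanging $X$ and $Y$:

(a) For each $y$, the set $X_y$ on which $p(\cdot,y)$ is finite is a linear subspace, and $p(\cdot,y)$ is linear on it.

(b) Every linear form on a finite-dimensional subspace of $X$ is the restriction of some $p(\cdot,y)$.

This notion is close to the partial inner products of Antoine and Grossmann [1]. The finite-valued partial pairings are the nondegenerate bilinear forms. For $C\subset X$ we define
$$C^\circ=\{y\mid p(x,y)\le1\ \ \forall x\in C\},\qquad C^e=\{y\mid p(x,y)<1\ \ \forall x\in C\}.$$
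Intersections of sets $\{p(\cdot,y)\le1\}$ will be called *$p$-closed*, and intersections of sets $\{p(\cdot,y)<1\}$ will be called *$p$-evenly convex*. The same terms are used in $Y$.

**Proposition 1.2.** *Let $p$ be a partial pairing.*

(i) *The $p$-closed sets form admissible, invariant and complete families in $X$ and $Y$, and $C\mapsto C^\circ$ is a duality between them. The same holds for the $p$-evenly convex sets and $C\mapsto C^e$.*

(ii) *If $\dim X<\infty$, then $\dim Y=\dim X$ and $p$ is finite-valued.*

**Proof.** (i) Completeness and the duality property hold for the intersections of the sections of any relation. If $P$ is a polytope containing $0$ and $x\notin P$, some linear form on the span of $P\cup\{x\}$ is less than $1$ on $P$ and greater than $1$ at $x$. So (b) gives admissibility.

For invariance, let $H=\{p(\cdot,y)\le1\}$, $c\in H$ and $\lambda>0$. Then $\lambda(H-c)=\{p(\cdot,y)\le\mu\}$, where $\mu=\lambda(1-p(c,y))\ge0$. This set is $\{p(\cdot,y/\mu)\le1\}$ if $\mu>0$, and $\bigcap_{k\in\mathbb N}\{p(\cdot,ky)\le1\}$ if $\mu=0$. The strict case is the same, with $\mu>0$.

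(ii) Let $F\subset Y$ be a finite-dimensional subspace. By (b), the subspace $\bigcap_{y\in F}X_y$ is mapped linearly onto the dual of $F$. Hence $\dim Y\le\dim X$. Likewise, the subspace $\{y\mid X_y=X\}$ is mapped onto the dual of $X$. It must therefore be all of $Y$, and $\dim Y=\dim X$. □

In infinite dimensions, natural partial pairings need not be finite-valued.

**Example 1.3.** Let $X=Y=L^0[0,1]$. Put $p(x,y)=\int xy$ if $xy$ is integrable, and $p(x,y)=+\infty$ otherwise. Let $E$ have basis $x_1,\dots,x_k$ and put $g=(1+\sum x_i^2)^{-1}$. Then $(x,x')\mapsto p(x,gx')$ is an inner product on $E$, so (b) holds.

**Example 1.4.** Let $X=Y$ be a separable Banach space, and let $(e_k)$ be dense in its unit ball. The map $J:X^*\to X$ given by $Ju=\sum_k2^{-k}u(e_k)e_k$ is injective, and $u(Ju')=u'(Ju)$. Put $p(x,Ju)=p(Ju,x)=u(x)$, and $p=+\infty$ on all other pairs. This is a symmetric partial pairing. So $C\mapsto C^e$ is an involution of an invariant family that includes every evenly convex set containing $0$, even if $X$ is not reflexive.

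## 2. Dualities for convex sets

We shall prove the converse of Proposition 1.2(i). The first task is to produce halfspaces, which are not assumed to belong to our families.

**Lemma 2.1.** *Let $H$ be a nonempty convex set, and let $\mathcal H$ be the family of its homothetic images that contain $H$. Suppose that $\mathcal H$ is a chain and admits a monotone map into $\overline{\mathbb{R}}$ taking each value at most twice. Then $H$ is an affine subspace, or a weak or strict halfspace of an affine subspace.*

**Proof.** Let $Z=\bigcup_{\lambda>0}\lambda(H-H)$, the direction space of the affine hull of $H$. For $h_1,h_2\in H$, the sets $2H-h_1$ and $2H-h_2$ belong to $\mathcal H$, so they are comparable. Thus $H+z\subset H$ for one of the vectors $z=\pm(h_1-h_2)/2$. Iteration and convexity give $z\in O^+H$. Consequently,
$$Z=O^+H\cup(-O^+H).$$

Let $Z_0=O^+H\cap(-O^+H)$. The rule $z\preceq z'\iff H+z\subset H+z'$ makes $Z/Z_0$ a totally ordered vector space.

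Suppose that $\dim Z/Z_0\ge2$. Then there exist $u,z\succ0$ such that $kz\prec u$ for all $k\in\mathbb N$. Indeed, take independent $a,b\succ0$ and let $\tau=\sup\{t\mid ta\preceq b\}$. If $\tau=+\infty$, take $u=b$ and $z=a$. Otherwise, take $u=a$ and let $z$ be the positive one of $\pm(b-\tau a)$.

For each $t>0$ we obtain three members of $\mathcal H$,
$$H+tu\subsetneq H+tu+z\subsetneq H+tu+2z,$$
all contained in $H+t'u$ whenever $t'>t$. The monotone map takes different values on the first and the last of the three. This produces uncountably many disjoint nonempty open intervals, which is impossible.

So $\dim Z/Z_0\le1$. If this dimension is zero, $H$ is an affine subspace. If it is one, $H=H+Z_0$ is the inverse image of a halfline under an affine function on its affine hull. □

**Proposition 2.2.** *In either setting, let $T:\mathcal C\to\mathcal D$ be a duality between admissible invariant families, and let $v$ be an ordinary point. Then $R_v$ is a weak or strict halfspace of an affine subspace. Moreover, there is a decreasing bijection $\kappa_v:\mathbb{R}\to\mathbb{R}$ such that*
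$$R_{\sigma_tv}=\sigma_{\kappa_v(t)}R_v\quad\text{for all }t\in\mathbb{R}. \tag{1}$$
*In particular, $\sigma_sR_v\ne R_v$ for $s\neq0$.*

**Proof.** Besides the least based set, the only based subsets of $P(v)$ are the sets $P(\sigma_tv)$ with $t\le0$ and, in (S), the sets $P(\sigma_tv)\setminus\{\sigma_tv\}$. Hence the members of $\mathcal D$ containing $R_v$ form a chain, on which
$$D\mapsto\sup\{t\mid\sigma_tv\in T^{-1}D\}$$
is monotone and takes each value at most twice. The set $R_v$ is nonempty, since it strictly contains $R_{\sigma_1v}$. As $\mathcal D$ is invariant, Lemma 2.1 applies to $R_v$.

We claim that
$$\text{for every }s\in\mathbb{R}\text{ there exists }t\in\mathbb{R}\text{ with }\sigma_sR_v=R_{\sigma_tv}. \tag{2}$$
The map $\Phi=T^{-1}\sigma_sT$ is an order automorphism of $\mathcal C$. Let $C=\Phi(P(v))$. The members of $\mathcal C$ contained in $C$ form a chain, so all ordinary points of $C$ lie in one orbit. This is the orbit of $v$, because $C$ is comparable with $P(v)$ and is not the least member. The same reasoning applies to the strictly larger set $\Phi(P(\sigma_1v))$, so $C$ does not contain the whole orbit.

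Hence $C=P(\sigma_tv)$ or $C=P(\sigma_tv)\setminus\{\sigma_tv\}$ for some $t$. In the second case, invariance gives $P(v)\setminus\{v\}\in\mathcal C$. Then there is a largest member strictly contained in $P(v)$, but no largest member strictly contained in $C$. This is impossible because $\Phi$ is an automorphism, and (2) follows.

Now choose $w\in R_v\setminus R_{\sigma_1v}$. This point is ordinary, and $\rho=\sup\{t\mid\sigma_tv\in R^w\}$ is finite. By (2) for $T^{-1}$, for each $u\in\mathbb{R}$ there is a point $w_u$ in the orbit of $w$ with $R^{w_u}=\sigma_uR^w$. Thus
$$w_u\in R_{\sigma_tv}\ \text{ if }t<\rho+u,\qquad w_u\notin R_{\sigma_tv}\ \text{ if }t>\rho+u.$$
In particular, the points $w_u$ are distinct, and
$$k(t):=\sup\{s\mid\sigma_sw\in R_{\sigma_tv}\}$$
is finite. For $t<t'$, the set $R_{\sigma_tv}\setminus R_{\sigma_{t'}v}$ contains infinitely many $w_u$, so $k(t)>k(t')$.

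If $s$ and $t$ are related as in (2), then $k(t)=k(0)+s$. Hence $k$ is onto, and (1) holds with $\kappa_v=k-k(0)$. The sets $R_{\sigma_tv}$ are distinct, so $\sigma_sR_v\ne R_v$ for $s\ne0$. Since a based affine subspace is fixed by every $\sigma_s$, the set $R_v$ is not an affine subspace. □

The next lemma recovers the pairing. Its hypothesis leaves the boundaries of the halfspaces unspecified, so that it can be used again in Section 3.

**Lemma 2.3.** *Let $\dim X,\dim Y\ge2$, and let $T$ be a duality between admissible families in the setting (S). Suppose that for every $x\ne0$ there are a subspace $Y_x\subset Y$, a nonzero linear form $\ell_x$ on $Y_x$ and an increasing bijection $\theta_x$ of $]0,+\infty[$ such that*
$$\{y\in Y_x\mid\ell_x(y)<1\}\subset R_x\subset\{y\in Y_x\mid\ell_x(y)\le1\}, \tag{3}$$
*and $Y_{tx}=Y_x$ and $\ell_{tx}=\theta_x(t)\ell_x$ for all $t>0$. Suppose that the sets $R^y$ have the same properties, with subspaces $X_y$ and forms $m_y$. Then there is a partial pairing $p$ such that*
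$$\{p<1\}\subset R\subset\{p\le1\}. \tag{4}$$
*If, moreover, every $R_x$ and $R^y$ with $x,y\ne0$ is a weak or strict halfspace of $Y_x$ or $X_y$, respectively, then $R=\{p\le1\}$ or $R=\{p<1\}$.*

**Proof.** Put $Y_0=Y$, $X_0=X$, $\ell_0=0$ and $m_0=0$. If $y\in Y_x$, then $\varepsilon y\in R_x$ for a small $\varepsilon>0$, so $x\in R^{\varepsilon y}\subset X_y$. By symmetry, $y\in Y_x$ if and only if $x\in X_y$. We call such pairs compatible. We shall show that $\ell_x(y)=m_y(x)$ for all of them.

Let $x,y$ be nonzero and compatible. If $\ell_x(y)<1$, the continuity of $\theta_x$ gives $\ell_{tx}(y)<1$ for some $t>1$. Then $tx\in R^y$, so $m_y(x)<1$. Similarly, $\ell_x(y)>1$ implies $m_y(x)>1$. The reverse implications hold by symmetry. Replacing $x$ by $ax$, we get
$$m_y(x)=\frac1a\iff\ell_x(y)=\frac1{\theta_x(a)}\qquad(a>0). \tag{5}$$
In particular, $m_y(x)>0$ if and only if $\ell_x(y)>0$.

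Fix linearly independent $x_1,x_2$. Write $\ell_i=\ell_{x_i}$, $\theta_i=\theta_{x_i}$ and $F=Y_{x_1}\cap Y_{x_2}$. Each $y\in F$ is compatible with the whole span of $x_1$ and $x_2$.

For $a>0$, apply Lemma 1.1(ii) to the triangle $P(ax_1,x_2)$ and the point $\frac23(ax_1+x_2)$. We obtain $y\in F$ such that $am_y(x_1)$ and $m_y(x_2)$ are at most $1$ and have sum at least $3/2$. Both therefore lie in $[1/2,1]$, and (5) gives
$$0<\ell_1(y)\le1/\theta_1(a),\qquad\ell_2(y)\ge1/\theta_2(2).$$
So $\ell_1/\ell_2$ takes arbitrarily small positive values, and $\ell_1,\ell_2$ are linearly independent on $F$. Choose $y_1,y_2\in F$ with $\ell_i(y_j)=\delta_{ij}$.

Given $a,b,t>0$, let $y=y_1/\theta_1(a)+y_2/\theta_2(b)$, so that $m_y(x_1)=1/a$ and $m_y(x_2)=1/b$. Choose $s>0$ with $m_{sy}=m_y/t$. Applying (5) to $sy$ yields
$$\frac{\theta_1(ta)}{\theta_1(a)}=\frac1s=\frac{\theta_2(tb)}{\theta_2(b)}.$$
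As $\theta_i(1)=1$, we conclude that $\theta_1=\theta_2$ and that this function is multiplicative. The independent pair was arbitrary, so there is $\gamma>0$ with $\theta_x(t)=t^\gamma$ for all $x\ne0$. By (5), $\ell_x(y)=m_y(x)^\gamma$ whenever $m_y(x)>0$. Therefore
$$\ell_{x_1+x_2}(\alpha y_1+\beta y_2)=\big(\alpha^{1/\gamma}+\beta^{1/\gamma}\big)^\gamma\qquad(\alpha,\beta>0).$$
The left-hand side is linear in $(\alpha,\beta)$. Letting $\alpha$ or $\beta$ tend to zero shows that it equals $\alpha+\beta$. Hence $\gamma=1$, and $\ell_x(y)=m_y(x)$ whenever one of these numbers is positive.

The nonzero forms $\ell_{x_1}$ and $\ell_{-x_1}$ have the same domain and are never both positive. So $\ell_{-x_1}=-c\,\ell_{x_1}$ for some $c>0$. For $y=-y_1+\beta y_2$ with $\beta>c$, we have $m_y(x_1)=-c$ and $m_y(x_2)=\beta$. Thus
$$\beta-c=m_y(x_1+x_2)=\ell_{x_1+x_2}(y)=\beta-1,$$
and $c=1$. It follows that $\ell_x(y)=m_y(x)$ for all compatible pairs.

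Let $p$ be this common value on compatible pairs and $+\infty$ on the others. Then (a) and (4) hold. To check (b), let $E\subset X$ be a finite-dimensional subspace, and let $P\subset E$ be a polytope that is a neighbourhood of $0$ in $E$. The restrictions $p(\cdot,y)|_E$ with $E\subset X_y$ form a linear subspace of the dual of $E$. By Lemma 1.1(ii), applied to $P$, no nonzero vector of $E$ is annihilated by all of them. So this subspace is the whole dual. The argument for $Y$ is the same.

For the last assertion, suppose that $p(x,y)=1$. Then $R_x$ is weak if and only if $(x,y)\in R$, which holds if and only if $R^y$ is weak. For independent $x_1,x_2$ there is $y$ with $p(x_1,y)=p(x_2,y)=1$, so $R_{x_1}$ and $R_{x_2}$ are of the same kind. Since $\dim X\ge2$, all $R_x$ with $x\ne0$ are of the same kind. □

**Theorem 2.4.** *Let $X$ and $Y$ be real vector spaces of dimension at least two. Let $T:\mathcal C\to\mathcal D$ be a duality between admissible invariant families of convex sets containing the origin in $X$ and $Y$. Then there is a partial pairing $p$ for which one of the following statements holds:*

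(i) *every $C\in\mathcal C$ is $p$-closed and $TC=C^\circ$;*

(ii) *every $C\in\mathcal C$ is $p$-evenly convex and $TC=C^e$.*

*If $\mathcal C$ is complete, it consists of all $p$-closed sets or of all $p$-evenly convex sets, respectively. Conversely, every partial pairing gives rise to both dualities.*

**Proof.** Let $x\ne0$. By Proposition 2.2, $R_x$ is a weak or strict halfspace of a linear subspace. It contains $0$ and is not a cone, so it is one of the two bounds in (3) for some $Y_x$ and $\ell_x$. Formula (1) provides $\theta_x$. The same applies to the sets $R^y$.

By Lemma 2.3, $R=\{p\le1\}$ or $R=\{p<1\}$, and Lemma 1.1(i) gives (i) or (ii). A complete family $\mathcal C$ contains all intersections of the sets $R^y$. The converse is Proposition 1.2(i). □

In particular, all finite-dimensional sections of the members of $\mathcal C$ are evenly convex. So the family of all convex sets containing $0$ is never self-dual in dimension two or more. In $\mathbb{R}^n$ we obtain a characterization of even convexity that mentions neither halfspaces nor polytopes.

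**Corollary 2.5.** *Let $n\ge2$, and let $\mathcal K$ be a family of convex subsets of $\mathbb{R}^n$ that contains $\mathbb{R}^n$ and is closed under intersections and similarities. Assume that some member other than $\mathbb{R}^n$ has nonempty interior. Then $\{C\in\mathcal K\mid0\in C\}$ admits a duality onto itself if and only if $\mathcal K$ is the family of closed convex sets or the family of evenly convex sets.*

**Proof.** Let $K\ne\mathbb{R}^n$ be a member with an interior point. Taking a boundary point nearest to it, we see that $K$ contains an open ball and lies in a closed halfspace tangent to that ball.

Let $P$ be a polytope and $x\notin P$. Choose a hyperplane separating them strictly, and an open ball that is tangent to it and contains $P$. A suitable similar copy of $K$ then contains $P$ and omits $x$. Hence $\mathcal K$ contains all polytopes. Now apply Theorem 2.4 and Proposition 1.2, noting that each nonempty member of $\mathcal K$ is a translate of one containing $0$. □

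**Corollary 2.6.** *In Theorem 2.4, let $X$ be a Hausdorff locally convex space. Assume that $\mathcal C$ is complete, includes the closed convex sets containing $0$, and has no dense member other than $X$. Then $y\mapsto p(\cdot,y)$ is a linear isomorphism from $Y$ onto the topological dual $X^*$. So $\mathcal C$ consists either of the closed convex sets or of the evenly convex sets containing $0$.*

**Proof.** Let $y\ne0$. The set $R^y$ is not dense, so it lies in a closed halfspace $H\in\mathcal C$. By Lemma 1.1(ii), $H\subset R^{y'}$ for some $y'\ne0$. By Lemma 1.1(iii), $y'$ is a positive multiple of $y$. Thus $p(\cdot,y)$ is bounded above on $H$, so it is finite and continuous.

Conversely, if $u\in X^*\setminus\{0\}$, then $\{u\le1\}\subset R^y$ for some $y\ne0$. Hence $u$ is a multiple of $p(\cdot,y)$. Injectivity follows from (b). □

## 3. Dualities without invariance in finite dimensions

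In $\mathbb{R}^n$, a Carathéodory argument can replace invariance. The bilinear form is still forced, and the only remaining freedom lies in the pairs on which it equals $1$.

**Theorem 3.1.** *Let $n,m\ge2$, and let $T:\mathcal C\to\mathcal D$ be a duality between admissible families of convex sets containing the origin in $\mathbb{R}^n$ and $\mathbb{R}^m$. Then $m=n$, and there is a nondegenerate bilinear form $p$ such that*
$$\{p<1\}\subset R\subset\{p\le1\}\quad\text{and}\quad TC=\{y\mid(x,y)\in R\ \ \forall x\in C\}.$$
*Conversely, every relation $R$ between these bounds whose sections in both variables are convex defines a duality between complete families that include all closed convex sets containing $0$.*

**Proof.** For the converse, take the families of all intersections of sections of $R$. They include the closed convex sets containing $0$ by strong separation.

For the direct statement, we may assume by symmetry that $m\le n$. Let $N$ be the set of those $y$ for which $R^y$ is a neighbourhood of $0$. For $y\in N$, let $K(y)$ be the Euclidean polar of $R^y$, which is compact and convex. If $y\neq0$, then $R^y\ne\mathbb{R}^n$, so $K(y)\ne\{0\}$.

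Let $y,y_0,\dots,y_k\in N$. The polar of $\bigcap_iR^{y_i}$ is $M=\operatorname{conv}\bigcup_iK(y_i)$, by [14, Theorem 6.5 and Corollary 16.5.2]. Since $\frac12\operatorname{cl}R^y\subset R^y$, Lemma 1.1(iii) gives
$$K(y)\subset\tfrac12M\ \Longrightarrow\ y\in P(y_0,\dots,y_k)\ \Longrightarrow\ K(y)\subset M. \tag{6}$$

We also use the reduction step in Carathéodory's theorem. Suppose that $\sum a_iy_i=0$, with $a\ne0$ and $\sum a_i\ge0$. Then
$$P(y_0,\dots,y_k)=\bigcup_{j:\,a_j>0}P(y_i: i\ne j). \tag{7}$$
To see this, subtract from the coefficients of a given point the largest multiple of $a$ that keeps them nonnegative. Their sum does not increase.

*Step 1: every segment $[0,u]$ is a Hausdorff limit of sets $K(y)$.* Let $u\ne0$ and $M_\varepsilon=\operatorname{conv}(\{u\}\cup[-\varepsilon,\varepsilon]^n)$. The polar of $M_\varepsilon$ is a polytope which is a neighbourhood of $0$ and omits $x=(1+\varepsilon)u/\|u\|^2$. Lemma 1.1(ii) gives $y\in N$ with $K(y)\subset M_\varepsilon$ and $x\notin R^y$. So some $z\in K(y)$ satisfies $\langle z,x\rangle\ge1$. As $\varepsilon\to0$, this forces $z\to u$, and hence $K(y)\to[0,u]$.

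*Step 2: $m=n$, and each $K(y)$ is a segment starting at $0$.* Let $y\in N\setminus\{0\}$ and $z\in K(y)\setminus\{0\}$. Take any simplicial cone containing $z$ in its interior. Choose generators $u_1,\dots,u_n$ of this cone and a vector $u_0$ so that the simplex $S=\operatorname{conv}\{u_0,\dots,u_n\}$ has $0$ in its interior and $K(y)\subset\frac14S$.

By Step 1, choose $y_i\in N$ with $K(y_i)$ close to $[0,u_i]$. For close enough approximations we have $M\supset\frac12S$, so $y\in P(y_0,\dots,y_n)$ by (6). Repeated use of (7) gives a set $I$ of at most $m$ indices such that $y\in P(y_i:i\in I)$. By (6),
$$K(y)\subset\operatorname{conv}\bigcup_{i\in I}K(y_i).$$
Pass to the limit along approximations with the same $I$. Then $K(y)$ lies in the cone generated by $\{u_i\mid i\in I\}$.

The only proper subset of $\{u_0,\dots,u_n\}$ whose cone contains $z$ is $\{u_1,\dots,u_n\}$. Hence $m=n$, and $K(y)$ lies in the chosen simplicial cone. That cone was arbitrary, so $K(y)$ lies on the ray through $z$.

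We write $K(y)=[0,m_y]$ and regard $m_y$ also as a linear form. Then $\{m_y<1\}\subset R^y\subset\{m_y\le1\}$. By Step 1, the vectors $m_y$ with $y\in N$ are dense in $\mathbb{R}^n$.

*Step 3: all sections of $R$ are neighbourhoods of $0$.* Fix $x$. By density, choose $y_0,\dots,y_n\in N$ such that $m_{y_i}(x)<1$ and the vectors $m_{y_i}$ are the vertices of a simplex $S$ with $0$ in its interior. Then $y_i\in R_x$ for all $i$.

Let $\sum a_iy_i=0$, with $a\ne0$ and $\sum a_i\ge0$, and fix an index $j$. Choose $y\in N$ with $m_y$ in $\frac12S$ and in the interior of the cone generated by $\{m_{y_i}\mid i\ne j\}$. By (6), $y\in P(y_0,\dots,y_n)$, and no point other than $y_j$ can be omitted from this list. So (7) gives $a_j>0$.

Thus every nontrivial dependence with $\sum a_i\ge0$ has all its coefficients positive. In particular, the $y_i$ are affinely independent. Being $n+1$ vectors in $\mathbb{R}^n$, they do have such a dependence, so $0$ is interior to their convex hull. Hence $R_x$ is a neighbourhood of $0$.

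Since $m=n$, all the preceding steps also apply to $T^{-1}$. Therefore (3) holds with $Y_x=\mathbb{R}^n$ for every $x\ne0$, and similarly for every $R^y$ with $y\neq0$. The sets $R_{tx}$ decrease with $t$, so $\ell_{tx}=\theta_x(t)\ell_x$, where $\theta_x$ is positive and nondecreasing. Likewise, $m_{sy}$ is a positive multiple of $m_y$ for $s>0$.

*Step 4: $\theta_x$ is a bijection of $]0,+\infty[$.* Suppose that $\theta_x$ has a jump. After rescaling $x$, we may assume that $\alpha=\theta_x(1-)<\theta_x(1+)=\beta$. Consider the open slab
$$\Sigma=\{y\mid1/\beta<\ell_x(y)<1/\alpha\}.$$
For $y\in\Sigma$, we have $tx\in R^y$ if $0<t<1$ and $tx\notin R^y$ if $t>1$. So $m_y(x)=1$. It follows that $m_{sy}=m_y$ whenever $y$ and $sy$ both belong to $\Sigma$.

By density, choose $x'$ with $\ell_{x'}$ independent of $\ell_x$. For $t>0$, let $U_t$ be the set of those $y\in\Sigma$ for which there exist $s,s'>0$ with
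$$sy,\,s'y\in\Sigma\quad\text{and}\quad\ell_{tx'}(sy)<1<\ell_{tx'}(s'y).$$
This set is open and contains the nonempty set $\Sigma\cap\{\ell_{tx'}=1\}$. For $y\in U_t$ we have $m_{sy}(tx')\le1\le m_{s'y}(tx')$, so $m_y(x')=1/t$. The $U_t$ are therefore uncountably many disjoint nonempty open sets, a contradiction. Hence $\theta_x$ is continuous, and by symmetry so is $s\mapsto m_{sy}$.

If $\theta_x$ were not strictly increasing, rescaling would give $\ell_{cx}=\ell_x$ for some $c>1$. Take $y$ with $\ell_x(y)=1$. Then $m_{sy}(x)\le1/c$ for $s<1$ and $m_{sy}(x)\ge1$ for $s>1$, contradicting continuity.

Finally, let $\ell_x(y)>0$. By Step 3, $y\in R_{tx}$ for small $t$, so $\theta_x(0+)\ell_x(y)\le1$. Also, $sy\notin R_x$ for large $s$, which gives $m_y(x)>0$. Hence $y\notin R_{tx}$ for large $t$, and $\theta_x(+\infty)\ell_x(y)\ge1$. Since $\ell_x(y)$ can be any positive number, $\theta_x(0+)=0$ and $\theta_x(+\infty)=+\infty$.

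The hypotheses of Lemma 2.3 now hold on both sides, and the theorem follows. □

Relations strictly between the two bounds do give new polarities.

**Example 3.2.** In $\mathbb{R}^n$, $n\ge2$, let
$$R=\{(x,y)\mid\langle x,y\rangle<1\}\cup\{(x,y)\mid\langle x,y\rangle=1,\ \|x\|\le2,\ \|y\|\le2\}.$$
This relation is symmetric and has convex sections. It defines an order-reversing involution of a complete, rotation-invariant family that includes all closed convex sets containing $0$. For $\|x\|=1$, the member $R_x$ is an open halfspace together with a ball in its boundary, so it is not evenly convex. Thus invariance cannot be omitted from Theorem 2.4.

**Corollary 3.3.** *Let $T:\mathcal C\to\mathcal D$ be as in Theorem 3.1.*

(i) *If $\mathcal C$ includes all open halfspaces containing $0$, then $TC=C^e$ for all $C\in\mathcal C$, and all members of $\mathcal C$ are evenly convex.*

(ii) *If both families contain every based translate of each of their members, then $T$ is $C\mapsto C^\circ$ or $C\mapsto C^e$.*

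**Proof.** Suppose that $H\in\mathcal C$ contains $\{p(\cdot,y)<1\}$ and omits a point $x$ with $p(x,y)=1$. Choose $y'$ with $H\subset R^{y'}$ and $x\notin R^{y'}$. The first condition gives $y'\in[0,y]$, and the second then gives $y'=y$. So $H\subset R^y$ and $x\notin R^y$. Taking $H=\{p(\cdot,y)<1\}$ proves (i).

For (ii), suppose that $R^y$ is not closed. If $p(a,y)=0$, the observation applies to $H=R^y-a$ and gives $R^y-a\subset R^y$. Hence $R^y$ contains none of its boundary points. The same holds for the sets $R_x$, and the last part of Lemma 2.3 applies. □

## 4. Dualities for convex and quasiconvex functions

For convex functions, both the strict alternative and the infinite values of the pairing disappear. Given a nondegenerate bilinear form $\langle\cdot,\cdot\rangle$ on $X\times Y$, we write $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$. We denote by $\Gamma(X,Y)$ the class of all suprema of functions $\langle\cdot,y\rangle+\beta$. It consists of the proper $\sigma(X,Y)$-lsc convex functions and the constants $\pm\infty$.

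**Theorem 4.1.** *Let $X$ and $Y$ be nonzero real vector spaces. Let $T:\mathcal F\to\mathcal G$ be a duality between admissible invariant classes of convex functions on $X$ and $Y$, with values in $\overline{\mathbb{R}}$. Then there exist a nondegenerate bilinear form on $X\times Y$, a number $\alpha>0$, a linear function $a$ on $X$ and an affine function $b$ on $Y$ such that*
$$\alpha f-a\in\Gamma(X,Y)\quad\text{and}\quad Tf=(\alpha f-a)^*+b\qquad\text{for all }f\in\mathcal F.$$

**Proof.** We regard $T$ as a duality between families of epigraphs. By Proposition 2.2, each $R_{(x,r)}$ is a halfspace of an affine subspace and is not fixed by vertical translations. It is also an epigraph. Together with (1), this gives
$$R_{(x,r)}=\{(y,s)\mid y\in Y_x,\ \ell_x(y)-\theta_x(r)\le s\},$$
$$R^{(y,s)}=\{(x,r)\mid x\in X_y,\ m_y(x)-\eta_y(s)\le r\}.$$
Here $Y_x$ and $X_y$ are nonempty affine subspaces, $\ell_x$ and $m_y$ are affine functions on them, and $\theta_x$ and $\eta_y$ are increasing bijections of $\mathbb{R}$ fixing $0$. By Lemma 1.1(i), $y\in Y_x$ if and only if $x\in X_y$.

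Let $x_1\ne x_2$ and $\delta\in\mathbb{R}$. Apply Lemma 1.1(ii) to $P((x_1,\delta),(x_2,0))$ and the point $(\frac12(x_1+x_2),\frac\delta2-1)$. We obtain $y\in Y_{x_1}\cap Y_{x_2}$ and $s$ such that $h=m_y-\eta_y(s)$ satisfies
$$h(x_1)\le\delta,\qquad h(x_2)\le0,\qquad h(x_1)+h(x_2)>\delta-2.$$
Hence
$$|m_y(x_1)-m_y(x_2)-\delta|\le2. \tag{8}$$
In particular, any two of the sets $Y_x$ meet.

The sets $P(v)$ are exactly the nonempty members that are strictly contained in a member below which the order is total. So every order automorphism of the family of epigraphs of $\mathcal F$ permutes them. Consequently, the translations of $Y$ permute the sets $R_v$, and every translate of $Y_x$ is some $Y_{x'}$. Thus $Y_x$ meets all its translates, which means that $Y_x=Y$. Then $X_y=X$ as well.

The two descriptions of $R$ now give, for all $x,y,r,s$,
$$\ell_x(y)-\theta_x(r)=s\iff m_y(x)-\eta_y(s)=r. \tag{9}$$
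Fix $x_1\ne x_2$ and put $d(y)=m_y(x_1)-m_y(x_2)$. If $(x_2,r)$ satisfies the second equation in (9), then so does $(x_1,r+d(y))$. Therefore
$$\theta_{x_1}(r+d(y))-\theta_{x_2}(r)=\ell_{x_1}(y)-\ell_{x_2}(y)\quad\text{for all }r\text{ and }y.$$
Taking $r=0$, we see that the right-hand side equals $\theta_{x_1}(d(y))$. By (8), it is a nonconstant affine function of $y$. So $d$ takes all real values, and
$$\theta_{x_1}(r+\delta)=\theta_{x_2}(r)+\theta_{x_1}(\delta)\quad\text{for all }r,\delta\in\mathbb{R}.$$

It follows that all the $\theta_x$ coincide and are additive. Being increasing, they have the form $\theta_x(r)=\alpha r$ with $\alpha>0$. Taking $s=0$ in (9) gives $\ell_x(y)=\alpha m_y(x)$. This function is affine in each variable, so it can be written as
$$\ell_x(y)=\langle x,y\rangle+a(x)+b(y),$$
with $\langle\cdot,\cdot\rangle$ bilinear, $a$ linear and $b$ affine. The form is nondegenerate, because $\ell_{x_1}-\ell_{x_2}$ is nonconstant for $x_1\ne x_2$, and the symmetric statement also holds. We have shown that
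$$R=\{((x,r),(y,s))\mid\langle x,y\rangle+a(x)+b(y)\le\alpha r+s\}.$$
Both conclusions follow from Lemma 1.1(i). □

Conversely, by the Fenchel–Moreau theorem, any such data define a duality on the class $\{f\mid\alpha f-a\in\Gamma(X,Y)\}$. This class and its image are admissible, invariant and complete.

**Corollary 4.2.** *Let $X$ be a nonzero Hausdorff locally convex space. No admissible invariant class that includes the proper evenly convex functions on $X$ admits a duality onto an admissible invariant class of convex functions on a nonzero vector space. In particular, the class of evenly convex functions is not self-dual.*

**Proof.** By Theorem 4.1, every member of such a class would be lsc on every line of $X$. The indicator function of an open halfspace is proper and evenly convex, and does not have this property. □

So the asymmetry of the scheme in [12] cannot be removed. The situation is different for quasiconvex functions.

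For a complete admissible family $\mathcal C$ in the setting (S), let $Q(\mathcal C)$ be the class of functions $f:X\to\overline{\mathbb{R}}$ such that $L(f,r)\in\mathcal C$ for all $r\in\mathbb{R}$. These functions are quasiconvex and satisfy $f(0)=-\infty$. The class $Q(\mathcal C)$ is a complete lattice. Its join $\vee$ is the pointwise maximum, and $f\wedge g$ is the greatest member below $f$ and $g$.

The sufficiency part of the next result is the known conjugation by level sets [18]. The new assertion is that there are no other dualities.

**Theorem 4.3.** *Let $\dim X,\dim Y\ge2$, and let $\mathcal C$ and $\mathcal D$ be complete admissible families of convex sets containing the origin. A map $S:Q(\mathcal C)\to Q(\mathcal D)$ is a duality if and only if there exist a duality $T:\mathcal C\to\mathcal D$, with relation $R$, and a decreasing bijection $\varphi$ of $\overline{\mathbb{R}}$ such that*
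$$Sf(y)=\varphi\big(\inf\{f(x)\mid x\notin R^y\}\big). \tag{10}$$

**Proof.** For $C\in\mathcal C$ and $r\in\overline{\mathbb{R}}$, let $q_{C,r}\in Q(\mathcal C)$ be equal to $-\infty$ on $C$ and to $r$ elsewhere. Put $k_r=q_{\{0\},r}$ and $v_C=q_{C,+\infty}$, and use the same notation on $Y$.

Formula (10) says that $Sf=\sup_xq_{R_x,\varphi(f(x))}$, so it defines an order-reversing map into $Q(\mathcal D)$. Let $S'$ be the analogous map built from $T^{-1}$ and $\varphi^{-1}$. Then
$$S'Sf(x)=\sup_{y\notin R_x}\ \inf_{x'\notin R^y}f(x')\le f(x).$$
If $r<f(x)$ is real, Lemma 1.1(ii) applied to $L(f,r)$ shows that the supremum is at least $r$. So $S'S$ is the identity. By symmetry, so is $SS'$, and $S$ is a duality.

Conversely, let $S$ be any duality. We claim that the functions $k_r$ are exactly those $f$ for which
$$f\vee(g\wedge h)=(f\vee g)\wedge(f\vee h)\quad\text{and}\quad f\wedge(g\vee h)=(f\wedge g)\vee(f\wedge h) \tag{11}$$
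for all $g,h\in Q(\mathcal C)$.

These identities are trivial for $k_{\pm\infty}$. Let $r$ be real. The second identity holds because $k_r\wedge g$ is the pointwise minimum. For $u\in Q(\mathcal C)$, let $u_r\in Q(\mathcal C)$ be equal to $-\infty$ on $L(u,r)$ and to $u$ elsewhere. If $u=(k_r\vee g)\wedge(k_r\vee h)$, then $u_r\le g\wedge h$ and $u\le k_r\vee u_r$. This is the nontrivial inequality in the first identity.

If $f$ is not one of the $k_r$, there are linearly independent $x,z$ with $f(x)<f(z)$, because $\dim X\ge2$. Put
$$g=v_{[0,2z]},\qquad h=v_{[0,2x-2z]},\qquad\Delta=P(z,2x-2z).$$
Then $x\notin\Delta$. Since $f\ge f(z)$ on $[z,2z]$, the function $q_{\Delta,f(z)}$ lies below both $f\vee g$ and $f\vee h$. So the right-hand side of the first identity in (11) is at least $f(z)$ at $x$. But $x$ is the midpoint of $2z$ and $2x-2z$, so $(g\wedge h)(x)=-\infty$, and the left-hand side equals $f(x)$. This proves the claim.

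A duality exchanges the two identities in (11). Hence $Sk_r=k_{\varphi(r)}$ for a decreasing bijection $\varphi$ of $\overline{\mathbb{R}}$.

Next, each of the following conditions characterizes the functions of the form $v_C$:

* for all real $r$ and all $g$, the inequality $f\le g\vee k_r$ implies $f\le g$;
* for all real $r$ and all $g$, the inequality $g\wedge k_r\le f$ implies $g\le f$.

Both clearly hold if $f$ takes only infinite values. Suppose that $f(x)$ is finite. Then the first condition fails for $r=f(x)$ and $g=f_r$, and the second fails for $r=f(x)-1$ and $g=f\vee v_{L(f,r)}$. Since $S$ exchanges the two conditions, $Sv_C=v_{TC}$ for a duality $T:\mathcal C\to\mathcal D$.

The duality defined by (10) from this $T$ and $\varphi$ agrees with $S$ on all $k_r$ and all $v_C$. Every $f\in Q(\mathcal C)$ satisfies
$$f=\sup_{r\in\mathbb{R}}\big(v_{L(f,r)}\wedge k_r\big),$$
and dualities exchange arbitrary joins and meets. So the two maps coincide. □

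Combining Theorems 4.3 and 2.4 with Proposition 1.2, we obtain the following result.

**Corollary 4.4.** *Let $\mathcal C$ and $\mathcal D$ be complete, admissible and invariant families of convex sets containing the origin in $\mathbb{R}^n$, $n\ge2$, and let $S:Q(\mathcal C)\to Q(\mathcal D)$ be a duality. Then there exist an invertible matrix $A$ and a decreasing bijection $\varphi$ of $\overline{\mathbb{R}}$ for which one of the following statements holds:*

(i) *both classes consist of all lsc quasiconvex functions with $f(0)=-\infty$, and*
$$Sf(y)=\varphi\big(\inf\{f(x)\mid\langle Ax,y\rangle>1\}\big);$$

(ii) *both classes consist of all evenly quasiconvex functions with $f(0)=-\infty$, and*
$$Sf(y)=\varphi\big(\inf\{f(x)\mid\langle Ax,y\rangle\ge1\}\big).$$

When $A$ is the identity and $\varphi(r)=-r$, the transform in (ii) agrees away from the origin with Thach's quasiconjugate [17].
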